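# PROCESS CONSISTENCY FOR ADABOOST WITHOUT POPULATION CONSISTENCY

Claude

*Autonomous unpublished manuscript*

Can AdaBoost approach the Bayes error from finite samples when its population version, which has infinite data, never does? We show that this happens for decision stumps in the ordinary linear logistic model. If at least three predictors are active and their tails are heavy, in the sense that a logarithmic integral converges, the population version stays away from the Bayes error at all times. The sample version is nevertheless process consistent whenever the predictors have finite means, and the gap between the two can be arbitrarily close to 1/2. For Student predictors with $\nu>1$ degrees of freedom, a stopping time $t_n=o(n^2)$ is consistent if and only if $t_n/n^{2/\nu}\to\infty$. With the usual midpoint thresholds, process consistency holds if and only if $\nu\ge1$.

*Key words and phrases.* AdaBoost, additive model, Bayes error, consistency, decision stumps, heavy tails.

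**1. Introduction.** Jiang (2004) showed that AdaBoost [Freund and Schapire (1997)], which may overfit when run forever, passes close to the Bayes error on the way. Write $PE_n^t$ for the prediction error after $t$ rounds on $n$ observations. The algorithm is *process consistent* if $\inf_t PE_n^t$ tends to the Bayes error. Jiang's argument has two steps. The *population version* ($n=\infty$) converges to the Bayes rule [Breiman (2004)], and the sample version follows it for any fixed number of rounds.

Later work has kept the population problem as the benchmark. Zhang and Yu (2005), Bickel, Ritov and Zakai (2006) and Bartlett and Traskin (2007) compare the sample fit with the smallest population cost over the span of the base hypotheses. The last of these papers proves that $n^{1-\varepsilon}$ rounds are consistent if that cost equals the unrestricted minimum, in which case the population version is consistent too. For a finite base class, Telgarsky, Dudík and Schapire (2015) show that minimizing the sample cost and minimizing the population cost lead to the same limiting probability model. Dombry and Duchamps (2022) prove that a continuous-time form of boosting converges to its population version on bounded time intervals.

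This suggests asking whether the population version really limits what the sample version can do. Is it possible that
$$\lim_{n\to\infty}\inf_t PE_n^t=\textit{Bayes Error}<\inf_t PE_\infty^t\ ?$$
We have not found this question in the literature. We show that the answer is yes for boosted stumps with *linear* log odds, a setting where the additive logistic view of Friedman, Hastie and Tibshirani (2000) would lead one to expect no difficulty. The failures described by Long and Servedio (2010) and by Mease and Wyner (2008) are of a different kind, since the log odds there lie outside the fitted model [see Bühlmann and Hothorn (2007) on the latter].

The reason is as follows. A combination of stumps is bounded, so its components must flatten out somewhere. With three active predictors, flattening creates large errors far out along the decision boundary. Under heavy tails the exponential cost of these errors is prohibitive. A sample has a finite range, and the components can flatten outside it at no cost. To build such components takes about as many rounds as the square of the range, whereas stumps do not overfit in $o(n^2)$ rounds.

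**2. Notation and main results.** Let $(X,Z)$ and $(X_i,Z_i)_1^n$ be i.i.d. in $\mathbb R^d\times\{\pm1\}$ with law $P=P_\infty$, and let $P_n$ be the empirical law. Throughout, $X$ has a Lebesgue density $\rho$ and $0<P(Z=1|X)<1$. We write $|x|=\sum_j|x^{(j)}|$, $[u]_r=\max\{-r,\min(u,r)\}$ and $\operatorname{sgn}0=1$. The letters $K$ and $c$ denote positive constants that may change from line to line.

The base hypothesis space $H$ consists of the *stumps*: the constants $\pm1$ and the functions $2I[x^{(j)}\in J]-1$, with $J$ a half-line. Its span $\mathcal F$ consists of additive step functions $F(x)=\sum_jg_j(x^{(j)})$. Put
$$\|F\|_H=\inf\Big\{\sum_s|a_s|:F=\sum_sa_sf_s,\ f_s\in H\Big\}\ \ge\ \sup|F|.$$
For $n=1,2,\dots,\infty$, the cost is $C_n(F)=P_ne^{-ZF(X)}$, and the AdaBoost fits are defined as follows.

1. Set $F_n^0=0$.
2. For $t\ge1$, let $f_n^t$ maximize $|\gamma(f)|$ over $H$, where $\gamma(f)=P_n[e^{-ZF_n^{t-1}}Zf]/C_n(F_n^{t-1})$. Set $\alpha_n^t=\operatorname{artanh}\gamma(f_n^t)$ and $F_n^t=F_n^{t-1}+\alpha_n^tf_n^t$.

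Ties may be broken by any measurable rule. A coefficient is infinite only if one stump classifies the whole sample correctly. This event has probability tending to 0 and will be ignored.

Let $F_{\rm B}=\frac12\log\{P(Z=1|X)/P(Z=-1|X)\}$ and $L(F)=P[Z\ne\operatorname{sgn}F(X)]$. Put $L^*=L(F_{\rm B})>0$ and $C^*=C_\infty(F_{\rm B})$. For every measurable $F$,
$$L(F)-L^*=E\big[|\tanh F_{\rm B}|;\ \operatorname{sgn}F\ne\operatorname{sgn}F_{\rm B}\big]\le\sqrt{2\{C_\infty(F)-C^*\}},\tag{1}$$
where the inequality is due to Zhang (2004). A sequence of positive integers $t_n$ is *consistent* if $EL(F_n^{t_n})\to L^*$. Process consistency means that such a sequence exists.

Condition (I) below concerns the labels. Conditions (IIa)–(IIc) are alternative assumptions on the predictor.

(I) (Linear logistic model). $F_{\rm B}(x)=b_0+\sum_jb_jx^{(j)}$, and exactly $k$ of $b_1,\dots,b_d$ are nonzero.

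(IIa) (Light tails). $\int_1^\infty r^{-2}\log\{1/P(|X|>r)\}\,dr=\infty$.

(IIb) (Heavy tails). $\rho(x)\ge e^{-\varphi(|x|)}$ for a nondecreasing $\varphi\ge0$ with $\int_1^\infty r^{-2}\varphi(r)\,dr<\infty$.

(IIc) (Student predictor). $X=\mu+W/V$, where $W\sim N(0,\Sigma)$, $\Sigma$ is nonsingular, $V>0$ is independent of $W$ and $\nu V^2\sim\chi^2_\nu$. Then $\rho(x)\asymp(1+|x|)^{-\nu-d}$, so (IIb) holds.

THEOREM 1 (The population version). *Assume* (I).

(a) *If $k\le2$ or* (IIa) *holds, then $L(F_\infty^t)\to L^*$.*

(b) *If $k\ge3$ and* (IIb) *holds, then $\inf_{t\ge1}L(F_\infty^t)>L^*$.*

THEOREM 2 (The sample version). *If $F_{\rm B}(x)=\sum_jg_j(x^{(j)})$ with $E|g_j(X^{(j)})|<\infty$ for all $j$, then some sequence $t_n=o(n^2)$ is consistent. In particular, AdaBoost is process consistent under* (I) *whenever $E|X|<\infty$.*

THEOREM 3 (Waiting time and critical tail). *Assume* (I) *with $k\ge3$, and* (IIc).

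(a) *Let $\nu>1$. A sequence $t_n=o(n^2)$ is consistent if and only if $t_n/n^{2/\nu}\to\infty$. Moreover, for every $T>0$,*
$$\liminf_{n\to\infty}E\min_{1\le t\le Tn^{2/\nu}}L(F_n^t)>L^*.$$

(b) *If $\nu=1$, then AdaBoost is process consistent.*

(c) *Let $\nu<1$, and let every threshold be placed midway between two consecutive sample values of its coordinate. Then, for some $c>0$, $\inf_{t\ge1}L(F_n^t)\ge L^*+c$ with probability tending to 1.*

THEOREM 4 (Size of the gap). *For every $\delta\in(0,1/2)$ there is a distribution satisfying* (I)*, with $d=3$ and $E|X|<\infty$, such that*
$$\lim_{n\to\infty}\inf_{t\ge1}EL(F_n^t)=L^*<\delta\qquad\text{and}\qquad\inf_{t\ge1}L(F_\infty^t)>\tfrac12-\delta.$$

REMARKS.

1. For $\rho\propto\exp(-|x|^a)$, condition (IIa) holds if $a\ge1$ and (IIb) holds if $a<1$. So the population version can fail even when all moments are finite. Independent Student coordinates also satisfy (IIb). The integral has the same form as in Krein's condition for the moment problem.

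2. In Theorem 3(a), the rule $t_n=\lceil n^{1-\varepsilon}\rceil$ is consistent exactly when $\nu(1-\varepsilon)>2$. For $1<\nu\le2$, AdaBoost is process consistent, but no rule using $O(n)$ rounds is consistent. This includes data-dependent rules, because the minimum is inside the expectation.

3. The phenomenon also occurs under all five regularity conditions of Jiang (2004), with a different base class; see Proposition 3. Hence the population convergence quoted in his Remark 1 needs more than $L_2$-completeness. His tree examples are unaffected, since they approximate a continuous $F_{\rm B}$ uniformly.

4. We do not determine the exact waiting time at $\nu=1$, and we do not treat trees with more than two leaves.

2.1. *Some preparatory lemmas.* The first lemma adapts arguments of Bickel, Ritov and Zakai (2006), Bartlett and Traskin (2007) and Mukherjee, Rudin and Schapire (2013). It does not use the form of $H$.

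PREPARATORY LEMMA 1. *Let $n\le\infty$.*

(a) *Every $F$ on the polygonal path through $F_n^0,\dots,F_n^t$ satisfies $\|F\|_H^2\le2t/C_n(F)$.*

(b) *For $c,\eta>0$ there is $K=K(c,\eta)$ such that, if $G\in\mathcal F$ and $C_n(G)\le c$, then $C_n(F_n^t)\le ce^\eta$ for all $t>K\|G\|_H^2$.*

PROOF. Drop the subscript $n$. For $a$ between 0 and $\alpha^s$,
$$C(F^{s-1}+af^s)=C(F^{s-1})\frac{\cosh(\alpha^s-a)}{\cosh\alpha^s}\le\frac{C(F^{s-1})}{\cosh a}.$$
Thus a point $F$ of the path has coefficients $a_1,\dots,a_t$ with $\sum a_s^2/2\le\prod\cosh a_s\le1/C(F)$. The Cauchy–Schwarz inequality gives (a).

For (b), suppose $C(F^t)>ce^\eta$. Then $c<1$ and $G\neq0$. Put $R=\log(1/c)$, $\gamma_s=\tanh|\alpha^s|$ and $B_s=\|G\|_H+\sum_{i\le s}|\alpha^i|$. Convexity of $\log C$ gives, for $s\le t$,
$$\eta\le\log C(F^{s-1})-\log C(G)\le\gamma_sB_{s-1}.$$
Since $2\log\cosh a\ge a\tanh a$,
$$2R\ge\sum_{s\le t}|\alpha^s|\gamma_s\ge\eta\sum_{s\le t}\frac{B_s-B_{s-1}}{B_{s-1}}\ge\eta\log\frac{B_t}{B_0}.$$
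Hence $|\alpha^s|\ge\gamma_s\ge\eta e^{-2R/\eta}/B_0$. The first inequality of the last display now gives $t\le2R\eta^{-2}e^{4R/\eta}B_0^2$. □

PREPARATORY LEMMA 2. *Let $Q_N$ be the empirical law of $N$ independent draws from any law $Q$ on $\mathbb R^d\times\{\pm1\}$. Let $\psi:\mathbb R\to[0,1]$ be nonincreasing and $\Lambda$-Lipschitz. For $B,\eta>0$,*
$$\sup_{\|F\|_H\le B}(Q-Q_N)\psi(ZF)\le2\eta$$
*except with probability at most $\exp(K_0\Lambda B/\eta-2N\eta^2)$, where $K_0$ depends only on $d$.*

PROOF. Each such $F$ is a sum of $2d$ monotone functions of one coordinate, each bounded by $2B$. Under any probability measure, the monotone functions $\mathbb R\to[0,1]$ are covered by $e^{K/\varepsilon}$ brackets of $L_1$-width $\varepsilon$, with $K$ universal [van der Vaart and Wellner (1996), Theorem 2.7.5]. So the ball is covered by $\exp(K_0\Lambda B/\eta)$ brackets $[l,u]$ with $Q(u-l)\le\eta/\Lambda$.

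On a bracket, $\psi_0\le\psi(ZF)\le\psi_0+\Lambda(u-l)$, where $\psi_0=\min\{\psi(Zl),\psi(Zu)\}$. Apply Hoeffding's inequality to each $\psi_0$. □

In particular, for fixed $\psi$ and $B_n=o(n)$,
$$P\psi(ZF)\le P_n\psi(ZF)+o_p(1)\quad\text{uniformly over }\|F\|_H\le B_n.\tag{2}$$

PREPARATORY LEMMA 3. *If $T_n=o(n^2)$, then, with probability tending to 1, $\|F_n^t\|_H^2\le4t/L^*$ for all $t\le T_n$.*

PROOF. Take $\psi(u)=\min(1,e^{-u})$ in (2). Then $C_n(F)\ge L^*-o_p(1)$ uniformly on the ball $\|F\|_H^2\le4T_n/L^*$. By Preparatory Lemma 1(a), a point of the path up to time $T_n$ with cost exactly $L^*/2$ would lie in this ball. So, with probability tending to 1, the cost stays above $L^*/2$. Apply Preparatory Lemma 1(a) again. □

2.2. *Plan of the proofs.* An invertible affine change of each coordinate preserves the stumps, the midpoint rule and all our conditions. Under (I) with $k\ge1$ we therefore take
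$$F_{\rm B}(x)=x^{(1)}+\dots+x^{(k)}$$
in Sections 3–5. Section 3 proves the positive statements of Theorems 1–3, and Section 4 proves the negative ones. Both use secondary lemmas, which are proved in Section 5. Section 6 contains the examples for Theorem 4 and Remark 3.

**3. Consistency from a data-dependent comparison.** The next proposition uses the truncation argument of Bartlett and Traskin (2007). What matters here is that $G_n$ may depend on the sample, and that nothing is required of its population cost.

PROPOSITION 1 (Comparison on the sample). *Let $t_n=o(n^2)$. If there are random $G_n\in\mathcal F$ with $\|G_n\|_H^2=o_p(t_n)$ and $C_n(G_n)\le C^*+o_p(1)$, then $t_n$ is consistent.*

PROOF. Write $F=F_n^{t_n}$. Preparatory Lemma 1(b) gives $C_n(F)\le C^*+o_p(1)$. Fix $M>0$. By Preparatory Lemma 3 and (2) with $\psi(u)=e^{-M-[u]_M}$,
$$C_\infty([F]_M)\le C_n([F]_M)+o_p(1)\le C^*+e^{-M}+o_p(1).$$
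Since $L(F)=L([F]_M)$ and $M$ is arbitrary, (1) shows that $L(F)\to L^*$ in probability, and hence in mean. □

LEMMA 1. *Some sequence $t_n=o(n^2)$ is consistent if*
$$\inf_{G\in\mathcal F}E\{\min(ZF_{\rm B},m)-ZG\}_+=0\qquad\text{for every }m\ge1.\tag{3}$$

LEMMA 2. *Under the assumptions of Theorem* 1(a)*, $\inf_{\mathcal F}C_\infty=C^*$.*

LEMMA 3. *Under the assumptions of Theorem* 3(b)*, condition* (3) *holds.*

PROOF OF THE POSITIVE STATEMENTS. Theorem 1(a) follows from Lemma 2, Preparatory Lemma 1(b) with $n=\infty$, and (1). Under the assumptions of Theorem 2, $F_{\rm B}$ is an $L_1(P)$ limit of members of $\mathcal F$, so Lemma 1 applies. Theorem 3(b) follows from Lemmas 1 and 3.

For the sufficiency in Theorem 3(a), note that some monotone step function of $x^{(j)}$ agrees with $x^{(j)}$ at every observation and has norm at most $\max_i|X_i^{(j)}|$. Summing over $j\le k$ gives $G_n$ with $C_n(G_n)=C_n(F_{\rm B})=C^*+o_p(1)$ and
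$$\|G_n\|_H\le d\max_i|X_i|=O_p(n^{1/\nu}).$$
Apply Proposition 1. □

**4. Inconsistency from a doubling argument.** We will show that an additive function with nearly the sign of $F_{\rm B}$ must nearly double its increments whenever the scale doubles. A bounded function cannot do so forever. The idea of iterating such a relation comes from Hyers (1941), who used it for Cauchy's functional equation. The role of the third coordinate was suggested by Simons (1977): the mean of a sum of two random variables is determined by their marginal laws, but that of a sum of three is not.

A *box* is a product $R$ of $d$ bounded measurable sets of positive length, such that $\sigma_RF_{\rm B}\ge1$ on $R$ for a sign $\sigma_R$. Call $F$ *$\tau$-wrong* on $R$ if $\sigma_RF<-\tau$ on at least a fraction $2^{-d}$ of the volume of $R$. For integers $0\le s\le S$, put
$$w_s=\min(s+1,\ S-s+1)^{-2}.$$

PROPOSITION 2 (Doubling). *Assume* (I) *with $k\ge3$, and* (IIb)*. Let $\eta>0$. There are $r\ge3$ and nonrandom families $\mathcal R(s,S)$, $1\le s<S$, with the following properties.*

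*Each family has at most 24 boxes. These lie in $\{|x|\le50dr2^s\}$ and have volume at least $\max\{1,(2^sw_s)^d\}$.*

*For every $s_0\ge1$ there is $c=c(P,\eta,s_0)>0$ such that $L(F)\ge L^*+c$ whenever $F\in\mathcal F$ satisfies, for some $S>s_0$ and some $\tau_s\ge0$:*

(i) $P(|F|>\eta)>\eta$;

(ii) *for $s_0\le s<S$, $F$ is not $\tau_s$-wrong on any box of $\mathcal R(s,S)$;*

(iii) $\sum_{s=s_0}^{S-1}2^{-s}\tau_s+2^{-S}\|F\|_H<1/(2r)$.

The first increment is supplied by the following lemma.

LEMMA 4. *Under the assumptions of Proposition* 2*, there are $r\ge3$ and $c>0$ with this property. If $F=\sum_jg_j\in\mathcal F$ satisfies* (i) *and $L(F)<L^*+c$, then there are $j$ and sets $A^\pm\subset[-r,r]$, each of length at least $1/r$, with $\inf_{A^+}g_j-\sup_{A^-}g_j\ge1/r$.*

PROOF OF PROPOSITION 2. Take $r$ from Lemma 4, and put
$$\ell_s=r2^sw_s,\qquad a_0=0,\qquad a_{s+1}=2a_s+2(\ell_s+d\ell_{s+1}),\qquad I_s(a)=[a-\ell_s,a+\ell_s].$$
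We have $\ell_0=r$, $\ell_s\ge1$, $w_{s+1}\ge w_s/4$ and $\sum w_s<4$. The last bound gives $a_s\le12dr2^s$.

We may assume that the conclusion of Lemma 4 holds for $F$, with coordinate $j_0$ and sets $A_0^\pm$. For $s\ge1$, let $A_s^\pm=I_s(\pm a_s)$. Given $j_s$, choose distinct $j_{s+1},j_s'\in\{1,2,3\}\setminus\{j_s\}$. Write $I=I_{s+1}$ and $a=a_{s+1}$. The four boxes of level $s$ have the sides shown below, and side $I(0)$ in every other coordinate.

| $\sigma_R$ | coordinate $j_s$ | coordinate $j_{s+1}$ | coordinate $j_s'$ |
|---|---|---|---|
| $+$ | $A_s^-$ | $I(a)$ | $I(-a/2)$ |
| $+$ | $A_s^-$ | $I(0)$ | $I(a/2)$ |
| $-$ | $A_s^+$ | $I(0)$ | $I(-a/2)$ |
| $-$ | $A_s^+$ | $I(-a)$ | $I(a/2)$ |

On each of them,
$$\sigma_RF_{\rm B}\ge a/2-a_s-\ell_s-(d-1)\ell_{s+1}=\ell_{s+1}\ge1.$$
This holds even if $j_0>k$, because $a_0=0$. For $s\ge1$ the boxes depend on $F$ only through the ordering $(j_s,j_{s+1},j_s')$ of $\{1,2,3\}$. Let $\mathcal R(s,S)$ collect them over all six orderings. The stated bounds on location and volume follow from those on $a_s$, $\ell_s$ and $w_s$. At level 0 the location bound still holds, and the volume is at least $1/r$.

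Let $m_j(A)$ be the smallest median of $g_j$ under the uniform law on $A$. If $F$ is not $\tau$-wrong on $R=\prod_jR_j$, then
$$\sigma_R\sum_jm_j(R_j)\ge-\tau.$$
Indeed, the product of the sets $\{u\in R_j:\sigma_Rg_j(u)\le\sigma_Rm_j(R_j)\}$ fills at least a fraction $2^{-d}$ of $R$.

Put $D_s=m_{j_s}(A_s^+)-m_{j_s}(A_s^-)$. If $F$ is not $\tau_s$-wrong on any box of level $s$, add the four median inequalities. The terms from coordinates other than $j_s$ and $j_{s+1}$ cancel, and we obtain
$$D_{s+1}\ge2D_s-4\tau_s.$$

Suppose $F$ is not 0-wrong on any box of level $s<s_0$. Take $\tau_s=0$ at those levels and iterate. Since $D_S\le2\|F\|_H$,
$$\frac1r\le D_0\le2\sum_{s=s_0}^{S-1}2^{-s}\tau_s+2^{1-S}\|F\|_H,$$
which contradicts (iii). So $F$ is 0-wrong on a box of some level $s<s_0$. By (1),
$$L(F)-L^*\ge(\tanh1)\,2^{-d}r^{-1}\exp\{-\varphi(50dr2^{s_0})\}.\qquad\square$$

To check (i) we use the following fact, valid for $n\le\infty$:
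$$C_n(F)\le1-4\eta\quad\text{implies}\quad P_n(ZF>2\eta)\ge2\eta.\tag{4}$$
It holds because $C_n(F)\ge e^{-2\eta}P_n(ZF\le2\eta)\ge P_n(ZF\le2\eta)-2\eta$.

PROOF OF THEOREM 1(b). If $F_\infty^1=0$, then all the fits vanish and have error $P(Z=-1)>L^*$. Otherwise there is $\eta>0$ such that $C_\infty(F_\infty^t)\le1-4\eta$ for all $t\ge1$, and (4) gives (i).

Let $\tau_s=\varphi(50dr2^s)+d+1$. On a box $R$, the label $\sigma_R$ has conditional probability at least 1/2. So a function that is $\tau_s$-wrong on a box of $\mathcal R(s,S)$ has cost at least
$$2^{-d-1}e^{-\varphi(50dr2^s)}e^{\tau_s}>1.$$
Thus every fit satisfies (ii), for every $S$. Condition (IIb) gives $\sum_s2^{-s}\tau_s<\infty$. Choose $s_0$ so that the tail of this series is below $1/(4r)$. Each fit then satisfies (iii) for large $S$. The constant $c$ of Proposition 2 depends on neither $S$ nor $t$. □

For the sample version we need three more secondary lemmas. Let $U_R$ be the law under which $X$ is uniform on the box $R$ and $Z=\sigma_R$.

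LEMMA 5. *There is $K_1$, depending only on $d$, with this property. Let the sample be drawn from a law $Q\ge\pi U_R$, where $0<\pi\le1/2$. For $B>0$, put*
$$\tau=K_1\Big\{\frac B{n\pi}+\log\frac1\pi\Big\}.$$
*With probability at least $1-2e^{-n\pi/K_1}$, no $F$ with $\|F\|_H\le B$ and $C_n(F)\le1$ is $\tau$-wrong on $R$.*

LEMMA 6. *Under the assumptions of Theorem* 3*, there is $\eta>0$ such that, with probability tending to 1, $P_n(ZF_n^t>2\eta)\ge2\eta$ for all $t\ge1$.*

LEMMA 7. *Assume* (IIc)*. For each axis-parallel cube $D$ and each $\delta>0$, there is $c>0$ such that the following holds with probability tending to 1. If $F$ is any combination of constants and midpoint stumps, $u$ is any real number and $P_n(X\in D,\ F>u)\ge\delta$, then $\{x\in D:F(x)>u\}$ has volume at least $c$.*

Under (IIc), the bounds on location and volume in Proposition 2 give a constant $c_0\in(0,1/2]$, independent of $s$ and $S$, such that
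$$P\ge2\pi_sU_R\quad\text{for }R\in\mathcal R(s,S),\qquad\text{where }\pi_s=c_02^{-\nu s}w_s^d.\tag{5}$$
Since $w_s\ge(s+1)^{-2}$, we also have $\log(1/\pi_s)\le Ks$.

PROOF OF THEOREM 3(a). Only the displayed lower bound remains. It implies the necessity of $t_n/n^{2/\nu}\to\infty$ by passing to a subsequence.

Put $B=(4T/L^*)^{1/2}n^{1/\nu}=o(n)$, and take $\eta$ from Lemma 6. With probability tending to 1, all fits with $1\le t\le Tn^{2/\nu}$ have norm at most $B$, by Preparatory Lemma 3. They also satisfy (i), by Lemma 6 and (2) with $\psi$ falling linearly from 1 at $\eta$ to 0 at $2\eta$. Let $S$ be the least integer with $2^{-S}B\le1/(4r)$, so that $2^S\asymp n^{1/\nu}$.

The boxes of the top levels contain only $O_p(1)$ observations, so we change the measure slightly. Fix an integer $m$ and a number $\theta\ge1$. Let $\mathcal T$ list the boxes of $\mathcal R(s,S)$ for $S-m\le s<S$, and put
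$$Q=\Big(1-\frac{\theta|\mathcal T|}n\Big)P+\frac\theta n\sum_{R\in\mathcal T}U_R.$$
For large $n$, $Q\ge P/2$. Apply Lemma 5 to a sample from $Q$, with $\pi=\pi_s$ at the levels $s_0\le s<S-m$ and $\pi=\theta/n$ at the top $m$ levels. Call the resulting values $\tau_s$.

With $u=S-s$ we have $2^{-s}B\le2^u$ and $n\pi_s\ge c2^{\nu u}(u+1)^{-2d}$. Therefore
$$\sum_{s=s_0}^{S-1}2^{-s}\tau_s\le K\Big\{\sum_{s\ge s_0}s2^{-s}+\sum_{u>m}\frac{(u+1)^{2d}}{2^{(\nu-1)u}}+\frac{2^m}\theta+2^{m-S}\log n\Big\}.$$
The exceptional probabilities in Lemma 5 add up to at most
$$48\sum_{u>m}\exp\{-c2^{\nu u}(u+1)^{-2d}\}+48me^{-\theta/K_1}.$$
Here $K$ and $c$ do not depend on $s_0$, $m$, $\theta$ or $n$. Choose $s_0$ and $m$ large, and then $\theta$ large. For large $n$, the first bound is below $1/(4r)$ and the second is below 1/2. So there is an event $\mathcal E$ with $Q^n(\mathcal E)\ge1/2$ on which (ii) and (iii) hold for every $F$ with $\|F\|_H\le B$ and $C_n(F)\le1$.

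With $m$ and $\theta$ now fixed, (5) gives $dU_R/dP=O(n)$ for $R\in\mathcal T$. Each of these densities has mean 1, and hence second moment $O(n)$, under $P$. So $dQ/dP$ has variance $O(1/n)$, and $dQ^n/dP^n$ has bounded second moment. By the Cauchy–Schwarz inequality, $P^n(\mathcal E)$ is bounded away from 0.

By Proposition 2, the minimum of $L(F_n^t)$ over $1\le t\le Tn^{2/\nu}$ is thus at least $L^*+c$ with probability bounded away from 0. It is always at least $L^*$. □

PROOF OF THEOREM 3(c). All statements below hold simultaneously for all $F=F_n^t$, $t\ge1$, with probability tending to 1.

*Case* 1: $C_n(F)\le L^*/2$. Then $P_n(ZF\le0)\le L^*/2$, whereas $P_n(ZF_{\rm B}<0)\to L^*$. Fix finitely many closed cubes that avoid the hyperplane $\{F_{\rm B}=0\}$ and whose union has probability above $1-L^*/8$. At least $nL^*/4$ observations in these cubes have $FF_{\rm B}<0$. By Lemma 7 applied to $\pm F$, we have $FF_{\rm B}<0$ on a subset of one cube of volume at least $c$. By (1), $L(F)-L^*$ is bounded away from 0.

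*Case* 2: $C_n(F)>L^*/2$. The first coordinates of the observations are distinct almost surely, and the indicator of an interval has norm at most 1. Hence, for any real $v_1,\dots,v_n$,
$$\text{some }G\in\mathcal F\text{ has }G(X_i)=v_i\text{ for all }i\text{ and }\|G\|_H\le\sum_i|v_i|.\tag{6}$$
Take $v_i=Z_i\log(4/L^*)$, so that $C_n(G)=L^*/4$. Preparatory Lemma 1(b) shows that $t\le Kn^2$ in the present case, and part (a) then gives $\|F\|_H\le B=K'n$.

Take $\eta$ from Lemma 6 and a cube $D$ of probability above $1-\eta/2$. One of $\pm F$ exceeds $2\eta$ at $\eta n/2$ or more observations in $D$. Lemma 7 then gives (i), with a smaller constant in place of $\eta$. Use Proposition 2 with that constant.

Choose $S$ with $2^S\asymp n^\kappa$, where $1<\kappa<1/\nu$. Then $2^{-S}B\to0$. Apply Lemma 5 with $Q=P$ and $\pi=\pi_s$. The exceptional probabilities add up to at most $48S\exp\{-cn^{1-\kappa\nu}(S+1)^{-2d}\}\to0$, and
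$$\sum_{s=s_0}^{S-1}2^{-s}\tau_s\le K\sum_{s\ge s_0}\big\{2^{-(1-\nu)s}(s+1)^{2d}+s2^{-s}\big\}.$$
This is below $1/(4r)$ for a large fixed $s_0$. So (ii) and (iii) hold, and $L(F)\ge L^*+c$. □

**5. Proof of secondary lemmas.**

PROOF OF LEMMA 1. Choose $G^m\in\mathcal F$ for which the expectation in (3) is at most $1/m$. Let $m=m_n\le n$ tend to infinity so slowly that $\|G^m\|_H\le n/m$ for large $n$. Put
$$\xi_i=\{\min(Z_iF_{\rm B}(X_i),m)-Z_iG^m(X_i)\}_+,$$
so that $\sum_i\xi_i=O_p(n/m)$. Fact (6) uses only that $X$ has a density. Let $G_n$ be $G^m$ plus the function it provides for $v_i=Z_i\xi_i$. Then $\|G_n\|_H=O_p(n/m)$ and $C_n(G_n)\le C_n(F_{\rm B})+e^{-m}$. Proposition 1 applies with $t_n=\lceil n^2/m\rceil$. □

The next two proofs use mixtures of truncations. For a probability measure $\lambda$ with compact support in $(0,\infty)$, put
$$h(u)=\int[u]_r\,\lambda(dr),\qquad G_\lambda(x)=\sum_{j\le k}h(x^{(j)}).$$
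The function $G_\lambda$ is a uniform limit of members of $\mathcal F$. Truncation at a level $r\ge|x|$ changes neither the coordinates of $x$ nor $F_{\rm B}(x)$. Hence
$$|G_\lambda(x)-h(F_{\rm B}(x))|\le\Delta(x):=(d+1)\int_{r<|x|}r\,\lambda(dr).\tag{7}$$

PROOF OF LEMMA 2. The claim is immediate if $k=0$ or $X$ is bounded. The conditional cost $E[e^{-Zy}|X=x]$ is convex in $y$, equals 1 at $y=0$ and is least at $y=F_{\rm B}(x)$. So it is at most 1 between these two points.

If $k\le2$, let $\lambda$ be the point mass at $M$. Since $[u]_M+[v]_M=[u]_M-[-v]_M$ lies between 0 and $u+v$, we get $C_\infty(G_\lambda)\le C^*+P(|X|>M)$. Let $M\to\infty$.

Under (IIa) with $X$ unbounded, let $\phi(r)=-\frac12\log P(|X|>r)$. This function is continuous and nondecreasing, and $Ee^{\phi(|X|)}=2$. By Fubini's theorem,
$$\int_M^\infty r^{-1}\,d\phi(r)=\int_M^\infty r^{-2}\{\phi(r)-\phi(M)\}\,dr=\infty.$$
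So $\lambda(dr)=d\phi(r)/\{(d+1)r\}$ is a probability measure on some interval $[M,M']$. For this choice, $\Delta(x)\le\phi(|x|)$, and $G_\lambda=F_{\rm B}$ on $\{|x|\le M\}$. Also $h(F_{\rm B})$ lies between 0 and $F_{\rm B}$. By (7),
$$C_\infty(G_\lambda)\le C^*+E[e^{\phi(|X|)};|X|>M].$$
Let $M\to\infty$. □

PROOF OF LEMMA 3. Fix $m$. Let $q$ be a large integer, let $J=q^2$, and let $\lambda$ be uniform on $\{2^l:J<l\le2J\}$. Then $\Delta(x)\le K\min(|x|,2^{2J})/J$, and $\Delta=0$ on $\{|x|\le2^J\}$.

Put $\xi=\{\min(ZF_{\rm B},m)-ZG_\lambda\}_+$. The function $h$ is odd and satisfies $h(u)\ge\min(u,m)$. By (7), $\xi\le\Delta$, and $\xi=0$ if $h(ZF_{\rm B})\ge m+\Delta$. Since $P(|X|>r)\le K/r$,
$$E[\Delta;|X|>2^{2J-q}]\le K(q+1)/J=O(1/q).$$

Now consider a shell $2^l<|x|\le2^{l+1}$ with $J\le l<2J-q$. There $m+\Delta\le K2^l/J$. At least $q$ of the $J$ truncation levels exceed $|F_{\rm B}|$, so $h(|F_{\rm B}|)\ge|F_{\rm B}|/q$. Thus $\xi=0$ unless $ZF_{\rm B}<K2^l/q$.

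The part of the shell where $|F_{\rm B}|<K2^l/q$ has probability $O(2^{-l}/q)$, because $\rho=O(2^{-l(d+1)})$ there. On the rest of the shell, $ZF_{\rm B}<0$ has conditional probability at most $\exp(-2K2^l/q)\le1/q$. So each of the at most $J$ shells contributes $O\{1/(Jq)\}$ to $E\xi$. Therefore $E\xi=O(1/q)$. □

PROOF OF LEMMA 4. Both signs of $F_{\rm B}$ have positive probability, so $2c:=\min_zP(Z=z)-L^*>0$. Let $q_j^-$ be the least $q$ for which $\{u\in[-r,r]:g_j(u)\le q\}$ has length at least $1/r$. Define $q_j^+$ symmetrically, as the greatest $q$ for which $\{u\in[-r,r]:g_j(u)\ge q\}$ has that property.

If the conclusion fails, then $q_j^+-q_j^-<1/r$ for all $j$. So $F$ varies by at most $d/r$ on
$$A=\{x\in[-r,r]^d:q_j^-\le g_j(x^{(j)})\le q_j^+\text{ for all }j\}.$$
In each coordinate, $A$ omits a subset of $[-r,r]$ of length at most $2/r$. By absolute continuity, $P(X\notin A)\le\delta_r$, where $\delta_r\to0$ and $\delta_r$ does not depend on $F$.

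Choose $r\ge3$ with $\delta_r<\min(\eta,c)$ and $d/r<\eta$. By (i), $|F|>\eta$ somewhere on $A$, so $F$ has constant sign on $A$. Then $L(F)\ge L^*+2c-\delta_r>L^*+c$, a contradiction. □

PROOF OF LEMMA 5. Write $Q$ as a mixture with weight $\pi$ on $U_R$. The number $N$ of observations from this component is at least $n\pi/2$, except with probability $e^{-n\pi/8}$. Condition on which observations these are.

Apply Preparatory Lemma 2 to them, with $\eta=2^{-d-2}$ and with $\psi$ falling linearly from 1 at $-\tau$ to 0 at $-\tau/2$. If $K_1\ge4K_0/\eta^3$, the exceptional probability is at most $e^{-N\eta^2}$.

A $\tau$-wrong $F$ has $U_R\psi(ZF)\ge4\eta$. Outside the exceptional events, if also $\|F\|_H\le B$, at least $2\eta N$ observations must have $Z_iF(X_i)<-\tau/2$. Then
$$C_n(F)\ge\eta\pi e^{\tau/2}\ge\eta\pi^{1-K_1/2},$$
which exceeds 1 if $K_1$ is large. □

PROOF OF LEMMA 6. We have $C_n(F_n^t)\le\{1-(P_nZf)^2\}^{1/2}$ for all $f\in H$ and $t\ge1$. By (4), it suffices to find a stump with $EZf\ne0$.

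Recall that $E(Z|X)=\tanh F_{\rm B}$, and note that $E\tanh Y$ has the sign of $a$ whenever $Y$ is symmetric about $a$. If $F_{\rm B}(\mu)\ne0$, then $f=1$ works. Otherwise choose $j$ such that $W^{(j)}$ is correlated with $W^{(1)}+\dots+W^{(k)}$. Given $(W^{(j)},V)$, the variable $F_{\rm B}(X)$ is symmetric about a fixed nonzero multiple of $W^{(j)}/V$. So $f=\operatorname{sgn}(x^{(j)}-\mu^{(j)})$ works. □

PROOF OF LEMMA 7. Let $K$ bound the marginal densities, and put $\kappa=\delta/(20dK)$. Call an observation *crowded* in coordinate $j$ if another one lies within $2\kappa/n$ of it in that coordinate. The number of crowded observations has mean at most $4K\kappa n$, and it changes by at most 3 when one observation is moved. By the bounded differences inequality, with probability tending to 1 it is at most $\delta n/(4d)$ in every coordinate.

Let $F=\sum_jg_j$, and suppose that $\mathcal I=\{i:X_i\in D,\ F(X_i)>u\}$ has at least $\delta n$ elements. Let $\mathcal I_j$ consist of $\lfloor\delta n/(2d)\rfloor$ indices in $\mathcal I$ with the largest values of $g_j(X_i^{(j)})$. Some $i_0\in\mathcal I$ lies in none of the $\mathcal I_j$.

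For uncrowded $i\in\mathcal I_j$, the intervals $X_i^{(j)}\pm\kappa/n$ are disjoint, and the midpoint rule makes $g_j$ constant on each of them. For large $n$, it follows that $g_j\ge g_j(X_{i_0}^{(j)})$ on a subset of the $j$th side of $D$ of length at least $\delta\kappa/(5d)$. On the product of these subsets, $F\ge F(X_{i_0})>u$. □

**6. Examples related to Theorem 4 and Remark 3.**

PROOF OF THEOREM 4. Let $Y_1,Y_2,U$ be independent, with $Y_1,Y_2$ Student with 3 degrees of freedom and $U$ uniform on $(\delta-1,\delta+1)$. Put
$$X=(Y_1,\ Y_2,\ Y_1+Y_2+\varepsilon U),\qquad F_{\rm B}=\beta U.$$
Then (I) holds and Theorem 2 applies. The law of $(Y,U,Z)$ does not depend on $\varepsilon$. Fix $\beta$ so large that $L^*<\delta$.

We have $EZ=\frac12\int_{1-\delta}^{1+\delta}\tanh(\beta u)\,du\in(0,\delta)$. So the constant $a_*$ of least cost is positive, and $L(a_*)>(1-\delta)/2$. Constants are stumps, so $C_\infty(F_\infty^t)\le C_\infty(a_*)$ for $t\ge1$. It therefore suffices to show that $E(F-a_*)^2\to0$ as $\varepsilon\to0$, uniformly over $F=\sum_jg_j\in\mathcal F$ with $C_\infty(F)\le C_\infty(a_*)$. We regard $F$ as a function of $(y,u)$. Constants below depend on neither $\varepsilon$ nor $F$.

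Since $F_{\rm B}(X)$ is bounded, $Ee^{|F|}\le K$ and the cost is strongly convex in $L_2(P)$. Hence
$$cE(F-a_*)^2\le E\chi(U)F,\qquad\text{where }\chi(U)=E[Ze^{-Za_*}|U]\text{ has mean }0.$$
The function $\chi(u)$ is an $L_2(P)$ limit of products $\zeta_1(y)\zeta_2'(u)$, where $\zeta_1$ and $\zeta_2$ are smooth with compact supports in $\mathbb R^2$ and $(\delta-1,\delta+1)$. As $F$ is bounded in $L_2(P)$ and $Y$ has a smooth density, we need only show that
$$\int F\,\partial_u\omega\,dy\,du=O(\varepsilon)$$
for each smooth $\omega$ with compact support $D\subset\mathbb R^2\times(\delta-1,\delta+1)$.

The bound on $Ee^{|F|}$ gives $\int_De^{|F(y+v,u)|}\le K(2+|v|)^8$ for $v\in\mathbb R^2$. By Jensen's inequality,
$$\int_D|F(y+v,u)|\,dy\,du\le K\log(2+|v|).\tag{8}$$
The function $\Gamma(a)=\int\omega(y,u)\,g_3(a+y_1+y_2+\varepsilon u)\,dy\,du$ is smooth and bounded. It satisfies
$$\int F\,\partial_u\omega=-\varepsilon\Gamma'(0),\qquad\Gamma''(a)=\int F(y+(a,0),u)\,\partial_{y_1}\partial_{y_2}\omega,$$
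and
$$\Gamma(2a)-2\Gamma(a)+\Gamma(0)=\int\omega\,\{F(y+(a,a),u)-F(y+(a,0),u)-F(y+(0,a),u)+F(y,u)\}.$$

Put $D_s=\Gamma(2^s)-\Gamma(0)$. By (8), $|D_{s+1}-2D_s|\le K(s+1)$. Since $2^{-s}D_s\to0$, this gives $|D_0|\le K$. Also $|\Gamma''|\le K$ on $[0,1]$, again by (8). Hence $|\Gamma'(0)|\le|D_0|+\sup_{[0,1]}|\Gamma''|\le K$, as required. □

The five conditions of Jiang (2004) are that $X$ has a density on $[0,1]^d$, that $F_{\rm B}$ is continuous, and that the base class has dense span in $L_2(P_X)$, has finite VC dimension and is compact in $L_2(P_X)$.

PROPOSITION 3. *Let $d=1$, $\rho(x)=3x^2$ on $[0,1]$ and $F_{\rm B}\equiv1$. Replace $H$ by the class $H_0$ of right-continuous $\pm1$-valued functions on $[0,1]$ with at most four sign changes and $\int_0^1f\,dx=0$. Then all five conditions hold and $\inf_{t\ge1}L(F_\infty^t)>L^*$. Nevertheless, every $t_n=o(n^2)$ with $t_n/n^{2/3}\to\infty$ is consistent.*

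PROOF. The class has VC dimension at most 5, and it is a continuous image of a compact set of signs and change points. Each Haar function, with values $\pm1$ on the halves of a dyadic interval, is the average of two members of $H_0$: extend it outside the interval by two opposite balanced patterns. If $g\in L_2(P_X)$ is orthogonal to $H_0$, then $g\rho$ is therefore constant. Since $1/\rho\notin L_2(P_X)$, we get $g=0$. So the five conditions hold.

Every population fit $F=F_\infty^t$, $t\ge1$, has $\int F\,dx=0$ and $C_\infty(F)\le C_\infty(F_\infty^1)<1$. Thus $Ee^{|F|}\le K$, and Hölder's inequality gives
$$\int F^2dx\le(EF^{10})^{1/5}(E\rho^{-5/4})^{4/5}\le K.$$
Suppose $L(F)\to L^*$ along a sequence of fits. Then the length of $\{F<0\}$ tends to 0, so $\int|F|\,dx=2\int F_-\,dx\to0$. Fatou's lemma gives $\liminf C_\infty(F)\ge1$, a contradiction.

Members of $H_0$ have $\|f\|_H\le5$, so the preparatory lemmas and Proposition 1 remain valid for $H_0$. Let $m$ be the least integer with $2^{-m}\le\min_iX_i$, so that $2^m=O_p(n^{1/3})$. Let $h_l$ be the Haar function of $[0,2^{-l})$, positive on the left half. Then
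$$G_n=-\sum_{l=0}^{m-1}2^lh_l=1-2^mI[x<2^{-m}]$$
agrees with $F_{\rm B}$ at every observation, and $\|G_n\|_{H_0}\le2^m$. Apply Proposition 1. □
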